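\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Inadmissibility of the likelihood ratio and union-intersection tests
against cone alternatives with unknown covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We decide the admissibility of the likelihood ratio test (LRT) and the union-intersection test
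(UIT) of a zero $p$-variate normal mean against a closed convex cone with nonempty interior, when
the covariance matrix is unknown. Either test is $d$-admissible if and only if $p=1$ or the cone is
the whole space. In every other case, for each sample size $n>p$ and each positive critical value,
we construct a test with the same type I error at every covariance matrix and strictly greater
power at every nonzero mean. This test keeps all linear symmetries of the cone, and differs from
the original only where the test statistic is arbitrarily close to its critical value.
Inadmissibility extends to nonconvex cones and to the conditional LRT of Wang and McDermott. The
result answers a question of Tsai (2024) about the LRT, and shows that the admissibility theorems
stated there for the UIT fail for $p\ge2$. We prove that they hold approximately, for both tests
and every closed cone: no dominating test gains more than $O(n^{-1/2}\log n)$ in power, uniformly
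over the alternative.
\end{abstract}

{\small\it AMS subject classification}: {\small 62C15, 62H15.}

\section{Introduction and preliminary notions}

Let $X_1,\dots,X_n$, $n>p$, be a random sample from $N_p(\theta,\Sigma)$, where $\Sigma$ is an
unknown element of the set $\cM$ of positive definite $p\times p$ matrices. For a closed cone
$\cC\ne\{0\}$ in $\R^p$, we test
\begin{equation}\label{hyp}
H_0:\theta=0\quad\text{against}\quad H_1:\theta\in\cC\setminus\{0\}.
\end{equation}
The standard examples are the orthant $\mathcal O_p^+=\{\theta\ge0\}$ and the half-space
$\mathcal H_p^*=\{\theta_p\ge0\}$. Cones are not assumed convex unless we say so.

Tests may be randomized, and we use the two notions of admissibility in Lehmann \cite{Leh}. A test
$\psi$ \emph{dominates} $\varphi$ if $E\psi\le E\varphi$ throughout $H_0$ and $E\psi\ge E\varphi$
throughout $H_1$, with strict inequality somewhere. A test that is not dominated is
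\emph{$d$-admissible}. A level $\alpha$ test is \emph{$\alpha$-admissible} if no level $\alpha$ test
is at least as powerful throughout $H_1$ and more powerful somewhere in $H_1$.

For $\cC=\R^p$ the LRT and the UIT both reduce to Hotelling's test, whose admissibility is due to
Stein \cite{Ste}. For one-sided alternatives the LRT was derived by Perlman \cite{Per}, and the UIT
was studied by Sen and Tsai \cite{ST}. In the orthant case neither is similar, and this leaves room
for more powerful tests of the same size. Tang \cite{Tang} and Wang and McDermott \cite{WM} found
such tests for the LRT; see \cite[Proposition 2.1]{Tsai} for the UIT. These improvements raise the
type I error at some $\Sigma$, so they say nothing about $d$-admissibility. Perlman and Wu
\cite{PW} argued that improvements of this kind should not count against the LRT.

Tsai \cite{Tsai} therefore proposed $d$-admissibility as the criterion for \eqref{hyp}. The main
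results stated there are that the UIT is $d$-admissible against $\mathcal O_p^+$ (Theorem 4.7) and
$\alpha$-admissible against $\mathcal H_p^*$ (Theorem 4.8). The $d$-admissibility of the LRT is
conjectured and left open. The closest earlier inadmissibility results that we know concern linear
subspaces. For those, Marden and Perlman \cite{MP} characterized the tests admissible among
invariant tests and showed that the UIT is inadmissible; see also Marden \cite{Mar}. Their method
uses a group that acts transitively on the null hypothesis. The orthant problem has no such group
of linear symmetries.

We settle the question for both tests and every closed convex cone with nonempty interior.
Section 2 puts the statistics in a convenient form and shows that the convexity claim on which
\cite{Tsai} relies is false. Section 3 contains the main result, Theorem \ref{main}: if $p\ge2$ and
$\cC\ne\R^p$, each of the two tests is dominated by a test with exactly the same type I error
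function. Thus the conjecture and the two theorems just quoted are false for all $p\ge2$. The
result applies to a larger class of statistics, cones and critical values, which includes the
similar tests of \cite{Tang} and \cite{WM}. Section 4 gives the positive results. We complete the
classification (Theorem \ref{class}) and prove that both tests are $d$-admissible up to an error of
order $n^{-1/2}\log n$ (Theorem \ref{approx}). Section 5 contains some remarks.

\section{The LRT and the UIT}

\subsection{Canonical form}

Put
\[
x=\sqrt n\,\bar X,\qquad S=\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)',\qquad V=S+xx',\qquad
\mu=\sqrt n\,\theta .
\]
The hypotheses are unchanged when $\theta$ is replaced by $\mu$, and we index expectations by
$(\mu,\Sigma)$. The sufficient statistic $z=(x,V)$ takes values in the open set
$\cZ=\{(x,V):V-xx'\in\cM\}$. Up to a positive factor depending only on the parameters, its law is
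\begin{equation}\label{dens}
\exp\{\eta'x-\tfrac12\tr\Lambda V\}\,d\lambda(z),\qquad
d\lambda(z)=\det(V-xx')^{(n-p-2)/2}\,dx\,dV,
\end{equation}
where $\Lambda=\Sigma^{-1}$ and $\eta=\Lambda\mu$. A nonsingular matrix $B$ acts by
$Bz=(Bx,BVB')$. In particular $tz=(tx,t^2V)$ for $t>0$, and this map multiplies $\lambda$-measure
by $t^m$, where
\[
m=p(n-p-2)+p+p(p+1)=np .
\]

Write $T^2=x'S^{-1}x$ and $s_+=\max(s,0)$. The UIT and the LRT reject for large values of
\begin{equation}\label{UL}
U=T^2-\min_{u\in\cC}(x-u)'S^{-1}(x-u)=\sup_{u\in\cC\setminus\{0\}}
\frac{(u'S^{-1}x)_+^2}{u'S^{-1}u}
\qquad\text{and}\qquad L=\frac{U}{1+T^2-U},
\end{equation}
respectively. Both are continuous on $\cZ$ and invariant under the closed group
$\cG_\cC=\{B\in GL_p:B\cC=\cC\}$. We have $L\le U\le T^2$. All three are equal when $x\in\cC$,
while $U<T^2$ when $x\notin\cC$.

\begin{prop}\label{white}
Let $V=DD'$, $y=D^{-1}x$, $r=|y|<1$ and $a=\max\{(u'y)_+:u\in D^{-1}\cC,\ |u|=1\}$. Then
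\begin{equation}\label{ra}
T^2=\frac{r^2}{1-r^2},\qquad L=\frac{a^2}{1-r^2},\qquad U=\frac{a^2}{(1-r^2)(1-r^2+a^2)} .
\end{equation}
\end{prop}

\begin{proof}
We have $D'S^{-1}D=(I-yy')^{-1}=I+yy'/(1-r^2)$, which gives $T^2$. For a unit vector $u$, the ratio
in \eqref{UL} evaluated at $Du$ equals $(u'y)_+^2/[(1-r^2)\{1-r^2+(u'y)^2\}]$. This increases with
$(u'y)_+$, which gives $U$. Finally $1+T^2-U=1/(1-r^2+a^2)$, which gives $L$.
\end{proof}

\subsection{The acceptance region of the UIT}

The admissibility argument in \cite{Tsai} rests on Theorems 4.5 and 4.6 of that paper, which
assert that the UIT accepts on a convex set of pairs $(x,S)$.

\begin{prop}
Let $p\ge2$, $c>0$, and $\cC=\mathcal O_p^+$ or $\mathcal H_p^*$. Then $\{(x,S):U\le c\}$ is not
convex.
\end{prop}

\begin{proof}
For $p=2$ and $s>0$ take
\[
S_\pm=\begin{pmatrix}2&\pm1\\ \pm1&1\end{pmatrix},\qquad x_+=0,\qquad x_-=(2s,-2s)'.
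\]
Since $S_-^{-1}x_-=(0,-2s)'$, we have $U=0$ at both points $(x_\pm,S_\pm)$. Their midpoint has
$x=(s,-s)'$ and $S=\mathrm{diag}(2,1)$. There the choice $u=(1,0)'$ in \eqref{UL} gives
$U\ge s^2/2$, which exceeds $c$ for large $s$. For $p>2$, put this example in the last two
coordinates, and complete $x_\pm$ by zeros and $S_\pm$ by an identity block.
\end{proof}

\section{Inadmissibility in Wald's sense}

\subsection{The main theorem}

We consider closed cones with the following property:
\begin{equation}\label{plane}
\begin{gathered}
\text{for some two-dimensional subspace $E$, the set $\cC\cap E$ differs from $E$}\\
\text{and has nonempty interior relative to $E$.}
\end{gathered}
\end{equation}
For $p\ge2$ this holds for every closed cone $\cC\ne\R^p$ with nonempty interior: take a plane
through an interior point and a point outside $\cC$. The same argument within the span of $\cC$
shows that it holds for every closed convex cone of dimension at least two that is not a subspace.

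\begin{theorem}\label{main}
Let $n>p\ge2$ and let $\cC$ be a closed cone satisfying \eqref{plane}. Let $M:\cZ\to\R$ and
$c:\cM\to\R$ be continuous functions such that
\begin{equation}\label{Mcond}
M\le U,\qquad M=T^2\ \text{ whenever }x\in\cC,\qquad 0<\inf c\le\sup c<\infty .
\end{equation}
Suppose that $M$ and $c$ are invariant under a closed subgroup $\cG$ of $GL_p$ containing
$\{tI:t>0\}$, and let $\varphi=1\{M>c(V)\}$.

\emph{(i)} There is a $\cG$-invariant test $\psi$ such that, for every $\Sigma\in\cM$,
\begin{equation}\label{dom}
E_{0,\Sigma}\psi=E_{0,\Sigma}\varphi\qquad\text{and}\qquad
E_{\mu,\Sigma}\psi>E_{\mu,\Sigma}\varphi\quad\text{for all }\mu\in\R^p\setminus\{0\}.
\end{equation}

\emph{(ii)} Suppose also that $\cC$ is convex with nonempty interior and that $M\ge L$. Then, for
any $\eps_0>0$, the test $\psi$ can be chosen equal to $\varphi$ outside $\{|M-c(V)|<\eps_0\}$.
\end{theorem}

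The LRT and the UIT are the cases $M=L$ and $M=U$, with constant $c$ and $\cG=\cG_\cC$. The LRT
statistic displayed in \cite{Tsai} uses $S/(n-1)$ in place of $S$, and is proportional to
$U/\{1+(n-1)(T^2-U)\}$. Part (i) covers this version too.

The proof moves rejection probability within sections $\{V=\text{const}\}$, keeping its total mass
and its mean in each section. As in Matthes and Truax \cite{MT}, spreading mass outward raises the
power by Jensen's inequality. We would like to spread mass from a point inside the acceptance
region, but there is none to remove at such a point. We therefore choose the point on the analytic
continuation of an arc of the boundary, and imitate its removal by changes near that arc. The
resulting error is paid for by the gain in a second section, and conversely. Our guide was the
complete class theory of \cite{MP,BM}, in which an admissible test is generalized Bayes, and so
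typically has an analytic boundary, inside a set determined by distant alternatives. No complete
class theorem is used in the proof.

\subsection{Reduction to finitely many sample points}

Define the entire function $F(s)=\int_0^\infty e^{ts-t^2/2}t^{m-1}dt$. For $\eta\in\R^p$ and
$\Lambda\in\cM$ put
\begin{equation}\label{kern}
k_{\eta,\Lambda}(x,V)=\int_0^\infty e^{t\eta'x-t^2q/2}\,t^{m-1}dt
=q^{-m/2}F(\eta'x/\sqrt q),\qquad q=\tr\Lambda V .
\end{equation}

\begin{prop}\label{reduce}
Let $\cG$ be as in Theorem \ref{main}. Let $\varphi$ be a $\cG$-invariant test that equals $0$ on
$\cA$ and $1$ on $\cR$, where $\cA,\cR\subset\cZ$ are open and $\cG$-invariant. Suppose there are
finitely many points $z_l=(x_l,V_l)$ with $x_l\ne0$, and nonzero weights $w_l$, such that
$z_l\in\cA$ if $w_l>0$, $z_l\in\cR$ if $w_l<0$, and for every $\Lambda\in\cM$
\begin{equation}\label{Delta}
\Delta(\eta,\Lambda):=\sum_l w_l\,k_{\eta,\Lambda}(z_l)\quad
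\text{is zero for $\eta=0$ and positive for $\eta\ne0$.}
\end{equation}
Then some $\cG$-invariant test $\psi$, equal to $\varphi$ outside $\cA\cup\cR$, satisfies
\eqref{dom}.
\end{prop}

\begin{proof}
Let $G$ and $H$ be independent and uniform on a small closed ball about $I$ in $\R^{p\times p}$.
Since $x_l\ne0$, the map $(G,H)\mapsto(Gx_l,HV_lH')$ is a submersion at every nonsingular pair. By
the local normal form of a submersion and compactness, $(Gx_l,HV_lH')$ has a bounded Lebesgue
density. If the ball is small enough, its support is a compact subset of whichever of $\cA,\cR$
contains $z_l$. Its density $f_l$ with respect to $\lambda$ is then bounded as well.

The function $f=\sum_l w_lf_l$ is bounded, nonnegative on $\cA$, nonpositive on $\cR$, and zero
outside a compact set $\mathcal K\subset\cA\cup\cR$. Since
$k_{\eta,\Lambda}(Gx,HVH')=k_{G'\eta,H'\Lambda H}(x,V)$,
\begin{equation}\label{fk}
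\int f\,k_{\eta,\Lambda}\,d\lambda=E\,\Delta(G'\eta,H'\Lambda H).
\end{equation}
This is zero for $\eta=0$ and positive otherwise.

The group $\cG$ is the direct product of the positive scalars and
$\cG_1=\{B\in\cG:|\det B|=1\}$. Let $dB$ be a right Haar measure on $\cG_1$, and put
\[
h_0(z)=\int_0^\infty f(t^{-1}z)\,\frac{dt}{t},\qquad h(z)=\int_{\cG_1}h_0(Bz)\,dB .
\]
Thus $h(z)$ is the integral of $f(Bz)$ against a right Haar measure on $\cG$, and so $h$ is
$\cG$-invariant. The set $\mathcal Q=\{B\in\cG:B\mathcal K\cap\mathcal K\ne\emptyset\}$ is compact,
because an equation $BVB'=\tilde V$ with $V,\tilde V$ in a compact subset of $\cM$ bounds both $B$
and $B^{-1}$. If $B_0z\in\mathcal K$, then $f(Bz)\ne0$ only for $B\in\mathcal QB_0$. Hence the
integral of $|f(Bz)|$ over $\cG$ is bounded uniformly in $z$. So $h$ is bounded, and Fubini's
theorem applies below.

By \eqref{dens} and the scaling of $\lambda$, the number $E_{\mu,\Sigma}h_0$ is a positive multiple
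of \eqref{fk}. Therefore
\[
E_{\mu,\Sigma}h=\int_{\cG_1}E_{B\mu,B\Sigma B'}h_0\;dB
\]
is zero for $\mu=0$ and positive otherwise. As $\cA$ and $\cR$ are invariant, $h\ge0$ on $\cA$,
$h\le0$ on $\cR$, and $h=0$ elsewhere. Take $\psi=\varphi+h/\sup|h|$.
\end{proof}

The next proposition supplies the coordinates in which the points are chosen.

\begin{prop}\label{geom}
Under \eqref{plane} there are linearly independent vectors $v_1,v_2\notin\cC$ such that each of the
lines $v_1+\R v_2$ and $v_2+\R v_1$ contains a nondegenerate segment lying in $\cC$. If $\cC$ is
convex with nonempty interior, we can take $-v_1$ and $-v_2$ in that interior.
\end{prop}

\begin{proof}
Let $O$ be the interior of $\cC\cap E$ in $E$. Suppose first that $-u\notin\cC$ for some $u\in O$.
Choose independent $v_1,v_2\in E$ so close to $-u$ that $v_i\notin\cC$ and $-v_i\in O$. Then
$v_1-sv_2$ and $v_2-sv_1$ lie in $\cC$ for all large $s$.

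Otherwise $-O\subset\cC$, and so $O=-O$. Let $N=E\setminus\cC$. The nonempty open set $-N$ is
disjoint from $O$, so it is not contained in $\cC$. Thus $N\cap(-N)$ is nonempty and open in $E$.
Choose independent $v_1,v_2$ in it, and a point $u=s_1v_1+s_2v_2\in O$ with $s_1s_2\ne0$. After
changing the signs of the $v_i$ we have $s_1,s_2>0$. Then $u/s_1$ and $u/s_2$ are points of $O$ on
the two lines.

Finally, let $\cC\ne\R^p$ be convex, and let $-v_1,-v_2$ be independent interior points. Then
$v_i\notin\cC$, since $0$ is not an interior point, and the argument of the first case applies.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

A nonsingular linear change of coordinates preserves all the assumptions. We may therefore suppose
that the vectors of Proposition \ref{geom} are the coordinate vectors $e_1,e_2$. Throughout,
$\{i,j\}=\{1,2\}$. Let $I_i$ be a nondegenerate compact interval such that $e_j+se_i\in\cC$ for
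$s\in I_i$.

\medskip\noindent{\it Step 1. Constants.}
The function $\rho(V)=[c(V)/\{1+c(V)\}]^{1/2}$ takes values in an interval
$[\rho_-,\rho_+]\subset(0,1)$. Fix $0<\beta<\rho_-$ and $\rho_+<\sigma<1$, and let
\[
\cP=\{\pm\beta e_1,\dots,\pm\beta e_p\},\qquad \cP_i=\cP\cup\{\sigma e_i\}.
\]
The origin is interior to the convex hull of $\cP$. Hence there are $r_0>0$ and $w>0$ with the
following properties, for $i=1,2$.
\begin{itemize}
\item[(P1)] For each $\rho\in[\rho_-,\rho_+]$, the real ball of radius $r_0$ about $\rho e_i$ lies
in the convex hull of $\cP_i$. In particular $\rho_++r_0\le\sigma$.
\item[(P2)] Each vector of length at most $w$ is the mean of a probability measure on $\cP_i$ that
gives mass at least $w$ to every point of $\cP_i$.
\end{itemize}
For (P2), put mass $w$ at every point and distribute the remaining mass over $\cP$ to obtain the
required mean; this is possible when $w$ is small. Fix also $\tau\in(0,1)$ such that
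$|\cos t-1|+|\sin t|<r_0$ for all complex $t$ with $|t|\le\tau$.

\medskip\noindent{\it Step 2. Two sections of the sample space.}
For $K>1$ let $D_i=I+(K-1)e_ie_i'$, $V_i=D_i^2$ and $\rho_i=\rho(V_i)$. We parametrize the section
$V=V_i$ by $x=D_iy$, $|y|<1$. Define the open sets
\[
A_i=\{y:|y|<1,\ M(D_iy,V_i)<c(V_i)\},\qquad R_i=\{y:|y|<1,\ M(D_iy,V_i)>c(V_i)\}.
\]
By \eqref{ra}, $T^2=c(V_i)$ exactly when $|y|=\rho_i$. Since $M\le T^2$, we have $\cP\subset A_i$.
Since $D_ie_j=e_j\notin\cC$, we have $M\le U<T^2$ at $y=\rho_ie_j$. Hence
\begin{equation}\label{inside}
\rho_ie_j\in A_i .
\end{equation}

As $\cC$ is closed and $e_i\notin\cC$, there is a constant $\kappa$ such that
$(e_i'u)_+\le\kappa|u-(e_i'u)e_i|$ for all $u\in\cC$. Every unit vector $u\in D_i^{-1}\cC$ then has
$(e_i'u)_+\le\kappa/K$. By \eqref{ra}, at $y=\sigma e_i$ we get
$M\le U\le\kappa^2K^{-2}(1-\sigma^2)^{-2}$. We now fix $K$ so large that, for $i=1,2$,
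\begin{equation}\label{Kchoice}
\cP_i\subset A_i\qquad\text{and}\qquad J_i:=\arctan(I_i/K)\subset[-\tau/3,\tau/3].
\end{equation}
By \eqref{inside} we can next fix $\gamma\in(0,1)$ such that $\rho_ie_j/(1-\gamma)\in A_i$ for
$i=1,2$. Put
\begin{equation}\label{eps}
\eps=\frac{\gamma w\beta^2}{2p(1+K^m)} .
\end{equation}

\medskip\noindent{\it Step 3. Extrapolation from the boundary.}
Let $\zeta_i(t)=\rho_i(e_j\cos t+e_i\sin t)$. For $t\in J_i$ we have
$D_i\zeta_i(t)=\rho_i\cos t\,(e_j+K\tan t\,e_i)\in\cC$, so $M=T^2$ along the ray through this
point. Consequently, for $t\in J_i$,
\begin{equation}\label{sides}
s\zeta_i(t)\in A_i\ \text{ if }0<s<1,\qquad s\zeta_i(t)\in R_i\ \text{ if }1<s<1/\rho_i .
\end{equation}

Let $\cB_i$ be the open ball in $\mathbb C^p$ of radius $r_0$ about $\zeta_i(0)=\rho_ie_j$. It
contains $\zeta_i(t)$ for all complex $|t|\le\tau$. Choose $N$ with $2^{-N}\le\eps/2$, and distinct
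nodes $t_1,\dots,t_N\in J_i$. They are nonzero because $e_j\notin\cC$. Let
$\ell_k=\prod_{l\ne k}t_l/(t_l-t_k)$ be the Lagrange weights for evaluation at $0$, so that
$\sum_k\ell_k=1$. For $f$ holomorphic on $\cB_i$, the residue theorem gives Hermite's remainder
formula
\[
f(\zeta_i(0))-\sum_{k=1}^N\ell_kf(\zeta_i(t_k))
=\frac1{2\pi\sqrt{-1}}\oint_{|t|=\tau}\ \prod_{k=1}^N\frac{-t_k}{t-t_k}\;
\frac{f(\zeta_i(t))}{t}\,dt .
\]
By \eqref{Kchoice}, each factor of the product has modulus at most $1/2$. The right side is
therefore at most $\frac12\eps\sup_{\cB_i}|f|$ in modulus.

Now put $y_k=(1+\eps'\,\mathrm{sgn}\,\ell_k)\,\zeta_i(t_k)$ and $\omega_i=\sum_k\ell_k\delta_{y_k}$,
where $\delta_y$ is the unit mass at $y$. By Cauchy's estimates, the holomorphic functions bounded
by $1$ on $\cB_i$ are equicontinuous at each point of $\cB_i$. Hence, for all small $\eps'>0$, the
$y_k$ lie in $\cB_i$ and
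\begin{equation}\label{extra}
\Big|f(\rho_ie_j)-\int f\,d\omega_i\Big|\le\eps\sup_{\cB_i}|f|
\qquad\text{for every bounded holomorphic $f$ on $\cB_i$.}
\end{equation}
The signed measure $\omega_i$ has total mass one. By \eqref{sides}, its positive atoms lie in $R_i$
and its negative atoms lie in $A_i$.

\medskip\noindent{\it Step 4. The perturbation in one section.}
Let $\bar y_i=\int y\,d\omega_i$. We have $|y|<1$ on $\cB_i$, so \eqref{extra} applied to linear
functions gives $|\bar y_i-\rho_ie_j|\le\eps\le\gamma w$. By (P2) there is a probability measure
$\pi_i$ on $\cP_i$ with mean $(\bar y_i-\rho_ie_j)/\gamma$ and all masses at least $w$. Define
\begin{equation}\label{nu}
\nu_i=\gamma\pi_i+(1-\gamma)\,\delta_{\rho_ie_j/(1-\gamma)}-\omega_i .
\end{equation}
Then $\int d\nu_i=0$ and $\int y\,d\nu_i=0$. The atoms of $\nu_i$ are nonzero vectors. Those of
positive weight lie in $A_i$, and those of negative weight lie in $R_i$.

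Write
\[
F_0(s)=F(s)-F(0)-F'(0)s=s^2F_1(s),\qquad F_1(s)=\int_0^1(1-v)F''(vs)\,dv .
\]
Since $F''(s)=\int_0^\infty e^{ts-t^2/2}t^{m+1}dt$, the function $F_1$ is positive and increasing on
$\R$, and $|F_1(s)|\le F_1(\mathrm{Re}\,s)$ for complex $s$. On $\R$ the function $F_0$ is convex,
vanishes at $0$ and is positive elsewhere. In particular
\begin{equation}\label{star}
F_0(ts)\ge tF_0(s)\ge F_0(s)\qquad(t\ge1,\ s\in\R).
\end{equation}
For $\xi\in\R^p$ put $Q_i(\xi)=\sum_{y\in\cP_i}F_0(\xi'y)$. This is positive when $\xi\ne0$.

Let $s^*=\max_{y\in\cP_j}\xi'y$, so that $s^*\ge\beta|\xi|/\sqrt p$. If $y\in\cB_i$, then
$|\xi'y|\le|\xi|$, and $\mathrm{Re}\,\xi'y\le s^*$ by (P1). Therefore
\begin{equation}\label{supbound}
\sup_{y\in\cB_i}|F_0(\xi'y)|\le|\xi|^2F_1(s^*)\le p\beta^{-2}F_0(s^*)\le p\beta^{-2}Q_j(\xi).
\end{equation}
Because $\nu_i$ annihilates affine functions, $F(\xi'y)$ and $F_0(\xi'y)$ have the same
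$\nu_i$-integral. We bound the contributions of the three terms of \eqref{nu} to the integral of
$F_0(\xi'y)$. The first contributes at least $\gamma wQ_i(\xi)$. The second contributes at least
$F_0(\rho_i\xi'e_j)$, by \eqref{star}. The third contributes at least
$-F_0(\rho_i\xi'e_j)-\eps p\beta^{-2}Q_j(\xi)$, by \eqref{extra} and \eqref{supbound}. Thus
\begin{equation}\label{one}
\int F(\xi'y)\,d\nu_i(y)\ \ge\ \gamma w\,Q_i(\xi)-\eps p\beta^{-2}Q_j(\xi)
\qquad\text{for all }\xi\in\R^p .
\end{equation}

\medskip\noindent{\it Step 5. Adding the two sections.}
We apply Proposition \ref{reduce} with $\cA=\{M<c(V)\}$ and $\cR=\{M>c(V)\}$. The points are the
pairs $(D_iy,V_i)$, where $y$ is an atom of $\nu_i$ and $i=1,2$, and the weights are those of
$\nu_i$. With $q_i=\tr\Lambda V_i$ and $\xi_i=D_i\eta/\sqrt{q_i}$, formula \eqref{kern} gives
\[
\Delta(\eta,\Lambda)=\sum_{i=1}^2q_i^{-m/2}\int F(\xi_i'y)\,d\nu_i(y).
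\]
This vanishes for $\eta=0$, since each $\nu_i$ has total mass zero.

The matrix $K^2V_i-V_j$ is positive semidefinite, so $q_j\le K^2q_i$ for every $\Lambda\in\cM$.
Also
\[
\xi_j'e_j=\frac{K\eta'e_j}{\sqrt{q_j}}=K\sqrt{q_i/q_j}\;\xi_i'e_j ,
\]
and the factor $K\sqrt{q_i/q_j}$ is at least one. By \eqref{star},
$F_0(\sigma\xi_i'e_j)\le F_0(\sigma\xi_j'e_j)$. Hence $Q_j(\xi_i)\le Q_i(\xi_i)+Q_j(\xi_j)$.
Writing $\Gamma_i=q_i^{-m/2}Q_i(\xi_i)$ and using $q_j\le K^2q_i$ again, we get
\[
q_i^{-m/2}Q_j(\xi_i)\le\Gamma_i+K^m\Gamma_j .
\]
Now \eqref{one} and \eqref{eps} yield
\[
\Delta(\eta,\Lambda)\ge\{\gamma w-\eps p\beta^{-2}(1+K^m)\}(\Gamma_1+\Gamma_2)
=\tfrac12\gamma w(\Gamma_1+\Gamma_2),
\]
which is positive for $\eta\ne0$. So \eqref{Delta} holds, and part (i) follows.

\medskip\noindent{\it Step 6. Proof of (ii).}
We may assume that $\eps_0<\inf c$ and, by Proposition \ref{geom}, that $-e_1,-e_2$ are interior to
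$\cC$. Choose $\kappa_1>0$ such that $-e_i+\kappa_1v\in\cC$ whenever $|v|\le1$. In Step 2, require
also that $K\kappa_1(1-\sigma^2)>1$. Let $y$ be a unit vector with $|e_i'y|\le\sigma$, and let
$v=y-(e_i'y)e_i$. Then $u=-e_i/K+\kappa_1v$ lies in $D_i^{-1}\cC$, and
$u'y\ge\kappa_1(1-\sigma^2)-1/K>0$. By \eqref{ra}, $M\ge L\to\infty$ in the $i$th section as we
approach such a $y$ from inside the unit ball.

The atoms of $\omega_i$ satisfy $|M-c(V_i)|<\eps_0$ once $\eps'$ is small. Every other atom $y$ of
$\nu_i$ has positive weight and satisfies $|e_i'y|\le\sigma$. Suppose that $M\le c(V_i)-\eps_0$ at
such an atom. By the preceding paragraph and continuity, the line $y+\R e_j$ contains a point on
each side of $y$ at which $c(V_i)-\eps_0<M<c(V_i)$. These two points are nonzero, because $M=0$ at
$x=0$. Divide the weight of $y$ between them so as to preserve the mean. Since $F$ is convex, this
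does not decrease $\Delta(\eta,\Lambda)$, and it leaves $\Delta(0,\Lambda)=0$. Now apply
Proposition \ref{reduce} with $\cA=\{-\eps_0<M-c(V)<0\}$ and $\cR=\{0<M-c(V)<\eps_0\}$.
\qed

\subsection{Conditional tests}

The LRT can be made similar by taking its critical value from the null distribution given $V$. For
the orthant this is the test of Wang and McDermott \cite{WM}. The same can be done for the UIT.

\begin{cor}
Let $n>p\ge2$, let $\cC$ be a closed cone satisfying \eqref{plane}, and let $0<\alpha<1/2$. For
$M=L$ or $M=U$, define $c(V)$ by $P_{H_0}\{M>c(V)\mid V\}=\alpha$. Then there is a
$\cG_\cC$-invariant similar test of size $\alpha$ that is strictly more powerful than
$1\{M>c(V)\}$ at every $\mu\ne0$ and every $\Sigma$.
\end{cor}

\begin{proof}
By \eqref{dens}, under $H_0$ the vector $y=V^{-1/2}x$ is independent of $V$, with density
proportional to $(1-|y|^2)^{(n-p-2)/2}$ on the unit ball. By \eqref{ra}, along each ray from the
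origin $M$ either vanishes identically or increases strictly from $0$ to $\infty$. The second case
occurs on at least an open hemisphere of directions. Hence $P\{M>s\mid V\}$ is jointly continuous
in $s>0$ and $V$, and decreases strictly in $s$ from at least $1/2$ to $0$. It follows that $c(V)$
is unique, continuous and $\cG_\cC$-invariant.

For a unit vector $u\in V^{-1/2}\cC$ we have $(u'y)_+^2\le M\le|y|^2/(1-|y|^2)$. The conditional
laws of these two bounds do not depend on $V$, and their upper $\alpha$ points are positive and
finite. Thus \eqref{Mcond} holds, and Theorem \ref{main} applies.
\end{proof}

\section{What the Birnbaum--Stein method yields}

\subsection{Exact admissibility}

Let $t_v=v'x/\sqrt{v'Sv}$, which is a multiple of Student's statistic in the direction $v$. By
\eqref{UL}, $U$ is the supremum of $(t_v)_+^2$ over nonzero $v$ in the random cone $S^{-1}\cC$. The
method of Birnbaum \cite{Bir} and Stein \cite{Ste} does apply when the directions are fixed in
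advance. The next proposition is Stein's argument, with a check that the alternatives it uses lie
in $H_1$.

\begin{prop}\label{fixed}
Let $c>0$, and let $\cW$ be a nonempty set of vectors such that each $v\in\cW$ has $v'u>0$ for some
$u\in\cC$. Then $\varphi=1\{\sup_{v\in\cW}t_v>\sqrt c\}$ is $d$-admissible for \eqref{hyp}. If it is
similar of size $\alpha$, it is also $\alpha$-admissible.
\end{prop}

\begin{proof}
We may take $\cW$ closed under multiplication by positive scalars. The rejection region is then the
union over $v\in\cW$ of the open sets $\{g_v>0\}$, where
$g_v=v'x-\frac12v'Vv-c/\{2(1+c)\}$. Suppose that $\psi$ is at least as powerful as $\varphi$ on
$H_1$. Given $v\in\cW$, choose $u\in\cC$ with $v'u=1$. For $s>0$, the alternative $\mu=u$,
$\Sigma^{-1}=I+svv'$ has density proportional to $e^{sg_v}$ with respect to $P_{u,I}$. Hence
\[
E_{u,I}\{(1-\psi)e^{sg_v}\}\le E_{u,I}\{(1-\varphi)e^{sg_v}\}\le1 .
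\]
Letting $s\to\infty$ gives $\psi=1$ almost everywhere on $\{g_v>0\}$. Countably many of these sets
cover their union, so $\psi\ge\varphi$ almost everywhere. If also
$E_{0,I}\psi\le E_{0,I}\varphi$, then $\psi=\varphi$ almost everywhere. Both assertions follow.
\end{proof}

For example, $\cW=\Sigma_0^{-1}\cC\setminus\{0\}$, with any fixed $\Sigma_0\in\cM$, gives a
$d$-admissible union-intersection test for every cone. We can now classify the LRT and the UIT.

\begin{theorem}\label{class}
Let $n>p\ge1$ and $c>0$, and let $\cC$ be a closed convex cone with nonempty interior. Let $\varphi$
be $1\{L>c\}$ or $1\{U>c\}$, and let $\alpha$ be its size. The following are equivalent:
\emph{(a)} $\varphi$ is $d$-admissible; \emph{(b)} $\varphi$ is $\alpha$-admissible;
\emph{(c)} $p=1$ or $\cC=\R^p$.
\end{theorem}

\begin{proof}
If (c) fails, the test $\psi$ of Theorem \ref{main} rules out both (a) and (b). If (c) holds, then
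$L=U$, $S^{-1}\cC=\cC$, and $\varphi$ is Student's or Hotelling's test, which is similar.
Proposition \ref{fixed} applies with $\cW=\cC\setminus\{0\}$.
\end{proof}

\subsection{Approximate $d$-admissibility}

For the LRT and the UIT, Stein's argument cannot be run with arbitrarily distant alternatives. It
can be run with $(\mu'\Sigma^{-1}\mu)^{1/2}$ of order $\sqrt n$. This limits the gain of any
dominating test, even one designed for a single known $\Sigma$.

\begin{theorem}\label{approx}
Let $p\ge2$ and $0<b_0\le b_1<\infty$. There is a constant $A=A(p,b_0,b_1)$ with the following
property. Let $n>p$, let $\cC\ne\{0\}$ be any closed cone, and let $\varphi=1\{M>c\}$, where $M$ is
measurable, $L\le M\le U$, and $c$ is a constant with $b:=\sqrt{nc}\in[b_0,b_1]$. Fix
$\Sigma\in\cM$. If a test $\psi$ satisfies $E_{0,\Sigma}\psi\le E_{0,\Sigma}\varphi$ and
$E_{\mu,\Sigma}\psi\ge E_{\mu,\Sigma}\varphi$ for all $\mu\in\cC\setminus\{0\}$, then
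\[
\sup_{\mu\in\cC}E_{\mu,\Sigma}|\psi-\varphi|\le A\,\frac{\log n}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
After a linear change of coordinates we have $\Sigma=I$, which we drop from the notation. All
constants below depend only on $p,b_0,b_1$, and it suffices to treat large $n$. Put
$s_0=\sqrt n/2$ and $r_n=n^{-1/2}\log n$.

\smallskip\noindent{\it Step 1. Type II error at distant alternatives.}
Let $u\in\cC$ be a unit vector, and let $L_u$ be the statistic $L$ for the ray through $u$. By
\eqref{ra}, $L_u\le L\le M$. Rotate so that $u=e_1$, and partition $x$ and $S$ into blocks of sizes
$1$ and $p-1$. Then \eqref{UL} gives
\[
L_u=\frac{(x_1-S_{12}S_{22}^{-1}x_2)_+^2}{(S_{11}-S_{12}S_{22}^{-1}S_{21})(1+x_2'S_{22}^{-1}x_2)} .
\]
Let $\mu=su$. We use the standard theory of the partitioned Wishart matrix \cite{And}. Given
$(x_2,S_{22})$, the variable $x_1-S_{12}S_{22}^{-1}x_2$ is $N(s,1+x_2'S_{22}^{-1}x_2)$, and
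$S_{11}-S_{12}S_{22}^{-1}S_{21}$ is an independent $\chi^2_{n-p}$ variable. Also
$x_2'S_{22}^{-1}x_2$ is distributed as a ratio $\chi^2_{p-1}/\chi^2_{n-p+1}$ of independent
variables. Hence
\begin{equation}\label{ray}
L_u=(Z+s\sqrt{1-Y})_+^2/\chi^2,
\end{equation}
where $Z\sim N(0,1)$, $\chi^2\sim\chi^2_{n-p}$ and
$Y\sim\mathrm{Beta}(\frac{p-1}2,\frac{n-p+1}2)$ are independent.

If $s\ge s_0$ and $\varphi=0$, then $Z+s_0(1-Y)\le\sqrt c\,\chi$. Since $s_0\sqrt c=b/2$, Markov's
inequality gives
\[
P_{su}(\varphi=0)\le E\,e^{s_0\{\sqrt c\,\chi-Z-s_0(1-Y)\}}
=e^{-s_0^2/2}\,E e^{b\chi/2}\,E e^{nY/4}.
\]
A $1$-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{t(f-Ef)}\le e^{t^2/2}$
\cite[Theorem 5.5]{BLM}. As $E\chi\le\sqrt n$, we get $Ee^{b\chi/2}\le e^{s_0b+b^2/8}$. In terms of
rising factorials, $EY^k=(\frac{p-1}2)_k/(\frac n2)_k\le(\frac{p-1}2)_k(2/n)^k$. Summing the
binomial series gives $Ee^{nY/4}\le2^{(p-1)/2}$. Thus, for a constant $A_1$,
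\begin{equation}\label{far}
P_{su}(\varphi=0)\le A_1e^{s_0b-s_0^2/2}\qquad(s\ge s_0).
\end{equation}
We have $dP_{su}/dP_0=e^{su'x-s^2/2}$. So \eqref{far} and the assumption on $\psi$ give, for every
unit vector $u\in\cC$,
\begin{equation}\label{tilt}
E_0\{(1-\psi)e^{s_0(u'x-b)}\}\le E_0\{(1-\varphi)e^{s_0(u'x-b)}\}\le A_1 .
\end{equation}

\smallskip\noindent{\it Step 2. The null hypothesis.}
Let $g(x)=\max\{(u'x)_+:u\in\cC,\ |u|=1\}$ and $\delta=(p+1)(\log n)/s_0$. The set of unit vectors
of $\cC$ contains a $1/n$-net with at most $(3n)^p$ elements. If $g(x)>b+\delta+|x|/n$, then
$u'x>b+\delta$ for some $u$ in the net. By \eqref{tilt},
\begin{equation}\label{net}
E_0\big[(1-\psi)1\{g(x)>b+\delta+|x|/n\}\big]\le(3n)^pA_1e^{-s_0\delta}=O(1/n).
\end{equation}

With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $S$ lie within
$\sqrt p+t$ of $\sqrt{n-1}$ \cite[Theorem II.13]{DS}. So there is a constant $A_2$ such that,
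outside an event of $P_0$-probability $O(1/n)$, we have $|x|\le A_2\sqrt{\log n}$ and
$\|nS^{-1}-I\|\le\eps_n:=A_2\sqrt{(\log n)/n}$ in operator norm. When these bounds hold and
$\varphi=1$, \eqref{UL} gives
\[
b<\sqrt{nU}\le\{g(x)+\eps_n|x|\}/\sqrt{1-\eps_n},
\]
so that $g(x)\ge b-O(r_n)$. Together with \eqref{net}, this shows that
\[
E_0\{\varphi(1-\psi)\}\le P_0\{|g(x)-b|\le A_3r_n\}+O(1/n)
\]
for a constant $A_3$. Now $g(x)=|x|\,g(x/|x|)$, the length $|x|$ is independent of $x/|x|$, and
$\log|x|$ has a bounded density. As $b\ge b_0$, the last probability is $O(r_n)$. Finally,
\begin{equation}\label{split}
\psi-\varphi=\psi(1-\varphi)-\varphi(1-\psi),\qquad
|\psi-\varphi|=\psi(1-\varphi)+\varphi(1-\psi).
\end{equation}
Since $E_0\psi\le E_0\varphi$, we obtain $E_0|\psi-\varphi|\le2E_0\{\varphi(1-\psi)\}=O(r_n)$.

\smallskip\noindent{\it Step 3. The alternative.}
Let $\mu=su$, with $s>0$ and $u\in\cC$ a unit vector. By \eqref{split} and the assumption on
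$\psi$, we have $E_\mu|\psi-\varphi|\le2E_\mu\{\psi(1-\varphi)\}$. On $\{u'x\le b+1\}$ the
likelihood ratio $dP_\mu/dP_0$ is at most $e^{(b+1)^2/2}$, so this set contributes $O(r_n)$ by
Step 2. It remains to bound $P_\mu(\varphi=0,\ u'x>b+1)$. For $s\le s_0$, \eqref{tilt} bounds it by
\[
A_1e^{s_0b}\,e^{-s^2/2-(s_0-s)(b+1)}\le A_1e^{(b+1)^2/2-s_0}.
\]
For $s>s_0$, \eqref{far} gives the same final bound. This bound is $O(r_n)$, and the proof is
complete.
\end{proof}

The condition on $c$ holds at any fixed size $\alpha\in(0,1/2)$. Indeed $L_u\le M\le T^2$, and under
$H_0$ the laws of $nL_u$ and $nT^2$ are free of $\Sigma$ and converge to those of $Z_+^2$ and
$\chi_p^2$. So $nc$ stays between positive constants that depend only on $p$ and $\alpha$.

\section{General remarks}

The objection in \cite{PW} to earlier improvements of the LRT is that they gain power by enlarging
the rejection region in ways the data do not warrant. The tests of Theorem \ref{main} add no type I
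error at any $\Sigma$, and by part (ii) they need alter only borderline decisions. Hence replacing
$\alpha$-admissibility by $d$-admissibility does not give an exact justification of the LRT or the
UIT. It gives an approximate one, by Theorem \ref{approx}.

It also follows from \eqref{dom} that none of the tests in Theorem \ref{main} is Bayes, under
zero-one loss, for a proper prior that gives positive mass to $H_1$. This extends Theorems 3.1 and
3.2 of \cite{Tsai} to all closed cones satisfying \eqref{plane}.

The test $\psi$ is randomized, but \eqref{dom} can be achieved by a nonrandomized function of the
whole sample. The $n\times p$ matrix with rows $(X_k-\bar X)'S^{-1/2}$ is independent of $(x,S)$
and has a fixed nonatomic law, so it can serve as the randomizer.

The gain in power from our construction is likely to be very small, and we do not propose $\psi$
for practical use. We do not know the true order of the largest possible gain, for which Theorem
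\ref{approx} gives only an upper bound. The only closed convex cones outside \eqref{plane} are rays
and linear subspaces. These are problems of testing means with covariates, of the kind studied in
\cite{MP}.

\end{document}
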